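# Working Set Growth of Stochastic Frank-Wolfe Algorithms for SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic Frank-Wolfe algorithm of Ouyang and Gray stores a new sample only if it offers a better search direction than every sample already stored. We ask how many of $k$ i.i.d. samples this rule keeps, and answer the question for hard-margin SVMs with $d$ features. With one Frank-Wolfe step per sample, the worst-case expectation is $\sqrt{dk}$ up to a factor $O(\sqrt{\log k})$, already in the plane. If the working set is solved exactly, it is $\Theta(\log^d k)$ for every fixed $d$. This also determines the worst-case number of rounds of random constraint generation in fixed dimension. In high dimension the gain disappears, and discarding samples can raise the test error from $d/k$ to order $\sqrt{d/k}$.

## 1 Introduction

An online kernel support vector machine (SVM) pays for every sample that it stores, both in memory and in the kernel evaluations needed to score later samples. The stochastic Frank-Wolfe algorithm (SFW) of Ouyang and Gray [1] limits this cost with a parameter-free test, which we call the *record rule*. A new sample enters the working set $S$ if its gradient coordinate beats all those in $S$. Otherwise it is discarded. Nothing ever leaves $S$.

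The cost estimate in [1] uses only $|S|\le k$ after $k$ samples. Yet a random sequence of $k$ numbers has about $\ln k$ records, so one may hope that far fewer samples are kept. The difficulty is that SFW changes the ranking at every step, and forgets samples that might have ranked well later.

When nothing is forgotten, the answer is classical. The hard-margin SVM trained on all of $k$ samples in $\mathbb R^d$ is violated by the next sample with probability at most $d/(k+1)$. It therefore changes at most $d(1+\ln k)$ times in expectation [2][3][4]. This leave-one-out argument needs a solution that is independent of the sample order, so it does not apply to the record rule.

Discarding non-violators is an old heuristic for incremental SVMs [5]. Guarantees for related methods, such as mistake bounds [6] and coreset bounds [7], depend on the margin or on a tolerance. Learning from random counterexamples has been analyzed for specially designed learners [8][9]. Block, Rakhlin and Shetty [10] obtained square-root bounds for empirical risk minimization on smoothed adversarial data. Here the data are i.i.d., and the bias comes from the solver's own selection.

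The closest geometric results concern pivoting on a random violated constraint while retaining only a basis. For the process known as "one line and $n$ points", the worst-case number of pivots is $\Theta(\log^2 n)$ in the plane [11] and $\Omega(\log^d n)$ in dimension $d$ [12]. Clarkson's algorithms [13] obtain their guarantees by adding or reweighting whole sets of violators. For the plain method that adds one random violator and drops nothing, we know of no earlier polylogarithmic upper bound in dimension three or more.

Our main result is that the record rule with exact re-optimization keeps $\Theta(\log^d k)$ samples in the worst case (Theorems 4.1 and 5.2). The upper bound holds for every separable distribution, with no margin assumption. We also show that $\Omega(\sqrt{dk})$ samples can be kept if either the re-optimization is replaced by the single step of SFW (Theorem 5.1) or the dimension is large (Theorem 5.3).

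## 2 The Frank-Wolfe Method for Hard-Margin SVMs

Represent a labeled example by $z=y\psi(x)\in\mathbb R^d$, where $\psi$ is the feature map. A regularized bias, if present, is one of the features. For a finite separable set $S$, the primal and dual solutions are
$$u(S)=\arg\min\{\|u\|:\langle u,z\rangle\ge1\ \ \forall z\in S\},\qquad w(S)=\arg\min_{w\in\operatorname{conv}S}\|w\|. \tag{2.1}$$
They satisfy $u(S)=w(S)/\|w(S)\|^2$ and $\min_{z\in S}\langle u(S),z\rangle=1$. We set $u(\emptyset)=0$.

The dual problem is problem (aD) of [1] with $C=\infty$. A Frank-Wolfe step [14] from $w$ selects $p\in S$ minimizing $\langle w,p\rangle$ and moves to the shortest vector of the segment $[w,p]$. We use the following standard facts.

PROPOSITION 2.1. *There is $B\subseteq S$ with $|B|\le d$ and $u(B)=u(S)$. If $S\cup\{z\}$ is separable and $\langle u(S),z\rangle<1$, then $\|u(S\cup\{z\})\|>\|u(S)\|$.*

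*Proof.* By the KKT conditions, $u(S)$ lies in the cone spanned by the tight points. By Carathéodory's theorem, $d$ of them suffice, and the KKT conditions then hold for this subset. The second claim follows from uniqueness of the minimizer. ∎

## 3 Stochastic Frank-Wolfe with the Record Rule

**3.1 Data Model** The samples $z_1,z_2,\dots$ are i.i.d. from a distribution $\mu$ on $\mathbb R^d$. We assume that $\mu$ is *separable*: some open halfspace with the origin on its boundary has mass one. The test error of $w$ is $\operatorname{err}(w)=\mu\{z:\langle w,z\rangle\le0\}$. We write $\mathcal F_t$ for the history of the first $t$ samples.

Sublinear bounds need both the hard margin and the finite dimension. If the samples are orthonormal, every one is kept. For finite $C$, the diagonal term in the dual of [1] has the same effect even on identical samples.

**3.2 SFW Algorithm** Algorithm 1 states the record rule with a generic deterministic update.

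**Algorithm 1** RECORD

1. $V_1\leftarrow\mathbb R^d$, $S_1\leftarrow\{z_1\}$, $w_1\leftarrow z_1$
2. **for** $t=2,3,\dots$ **do**
3. $\quad V_t\leftarrow\{z:\langle w_{t-1},z\rangle<\min_{p\in S_{t-1}}\langle w_{t-1},p\rangle\}$
4. $\quad$ **if** $z_t\in V_t$ **then** $S_t\leftarrow S_{t-1}\cup\{z_t\}$ **else** $S_t\leftarrow S_{t-1}$
5. $\quad w_t\leftarrow\text{UPDATE}(w_{t-1},S_t)$
6. **end for**

SFW is the case in which UPDATE is one Frank-Wolfe step. We say that $z_t$ is *admitted* if $z_t\in V_t$.

The pseudocode of [1] also admits ties. We reject them, so that lower bounds cannot come from storing duplicates. The two conventions agree almost surely when $\mu$ gives no mass to hyperplanes.

**3.3 SFW Algorithm with Full Correction** Taking $w_t=w(S_t)$, as in the fully corrective method [15], gives an algorithm that we call CSFW. By (2.1), its admission region is
$$V_t=\{z:\langle u(S_{t-1}),z\rangle<1\}. \tag{3.2}$$
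Thus $(S_t)$ is a Markov chain, and $V_t$ changes only after an admission. In the analysis we allow the chain to start from any finite subset $S_0$ of the halfspace carrying $\mu$.

Suppose that $\mu$ is uniform on a list of $N$ points, with repetitions allowed. Then each admitted point is a uniformly random violator. Hence $|S_\infty|$ is the number of rounds of *random constraint generation*: add one random violated constraint, re-solve, and stop when none remains.

## 4 Working Set Analysis

We first bound the overlap of the admission regions. The proof is the double-sample argument of Vapnik and Chervonenkis [16], applied to adaptively chosen regions. A related inequality for smoothed data appears in [10].

LEMMA 4.1. *For every update and all $s\le t$,*
$$\mathbb E\Big[\sum_{j=s}^{t-1}\mu(V_s\cap V_j\cap V_t)\,\Big|\,\mathcal F_{s-1}\Big]\le(d+1)\log_2\big(1+2t\mu(V_s)\big). \tag{4.3}$$

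*Proof.* Condition on $\mathcal F_{s-1}$, which fixes $V_s$. For each $s\le j<t$, draw two independent points from $\mu$. Let a fair coin decide which is $z_j$ and which is an unused sample $z_j'$. The left side of (4.3) is the expectation of
$$R=\#\{j:z_j'\in V_s\cap V_j\cap V_t\}.$$

Condition also on the pairs, and let $F$ be the set of their points that lie in $V_s$. Halfspaces have VC dimension $d+1$, so by Sauer's lemma [17] they cut out at most $(|F|+1)^{d+1}$ subsets $T$ of $F$. For each such $T$, put
$$W_T=\prod_{j=s}^{t-1}\mathbf 1[z_j\notin T\cap V_j]\;2^{\mathbf 1[z_j'\in T\cap V_j]}.$$
Given the earlier coins, $V_j$ is fixed. The $j$th factor then has mean $1$, $1$ or $0$, according as zero, one or two members of the pair lie in $T\cap V_j$. Hence $\mathbb EW_T\le1$.

If $z_j\in V_j$, then $z_j$ is admitted and cannot lie in $V_t$. So for $T=F\cap V_t$ we have $W_T=2^R$. Given the pairs, it follows that $\mathbb E2^R\le(|F|+1)^{d+1}$. Two applications of Jensen's inequality and $\mathbb E|F|\le2t\mu(V_s)$ give (4.3). ∎

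PROPOSITION 4.1. *For every update, $\mathbb E|S_k|\le1+\sqrt{2(d+1)k\log_2(1+2k)}$.*

*Proof.* Let $m=\mathbb E|S_k|=\mathbb E\sum_{t\le k}\mu(V_t)$. By Cauchy-Schwarz and Lemma 4.1 with $s=1$,
$$m^2\le\mathbb E\int\Big(\sum_{t\le k}\mathbf 1_{V_t}\Big)^2d\mu\le m+2k(d+1)\log_2(1+2k).$$
Solving for $m$ gives the claim. ∎

The rest of this section concerns CSFW. We trace each admission back through at most $d$ admissions of a special kind, and then show that these are about as rare as one-dimensional records.

DEFINITION 4.1. *For $0\le a<b$, let $G(a,b)$ be the event that $z_b$ is admitted and belongs to $V_s$ for at least $(b-a)/d$ of the times $s\in(a,b]$. Let*
$$c_n=\max\Big\{1,\ \sup_{S_0}\max_{1\le m\le n}m\,\mathbb P\big(G(0,m)\big)\Big\}.$$

Clearly $c_n\le n$. By the Markov property,
$$\mathbb P\big(G(a,b)\mid\mathcal F_a\big)\le\frac{c_n}{b-a}\qquad\text{whenever }b-a\le n. \tag{4.4}$$

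The next lemma uses Clarkson's observation [13] that a solution of smaller objective value must violate a member of the basis.

LEMMA 4.2. *If $z_t$ is admitted, there are times $0=t_0<t_1<\dots<t_r=t$, with $r\le d$, such that for every $i$ the event $G(t_{i-1},t_i)$ holds and $t_i-t_{i-1}\ge(t-t_{i-1})/d$.*

*Proof.* Take $B\subseteq S_t$ as in Proposition 2.1. For every $s\le t$,
$$\|u(S_{s-1})\|\le\|u(S_{t-1})\|<\|u(B)\|.$$
So $u(S_{s-1})$ is infeasible for $B$, which means that $V_s$ meets $B$.

Suppose that $t_{i-1}<t$ has been defined. Some point of $B$ lies in $V_s$ for at least $(t-t_{i-1})/d$ of the times $s\in(t_{i-1},t]$. At each such time it has not yet entered the working set. Let $t_i\le t$ be its admission time. All these times $s$ lie in $(t_{i-1},t_i]$, which proves both properties.

Different $t_i$ correspond to different points of $B$. The construction therefore reaches $t$ within $d$ steps. ∎

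LEMMA 4.3. *Let $1\le\ell\le s\le n$ be integers and let $c=c_{2n}$. From any starting set, the probability of an admission at some time in $[s,s+\ell)$ is at most*
$$2d(cd)^d\,\frac{\ell}{s}\Big(1+\ln\frac s\ell\Big)^{d-1}. \tag{4.5}$$

*Proof.* Apply Lemma 4.2 to such an admission. Cut the chain at its first time exceeding $s-\ell$, and call this time $t_r$. Then $t_1,\dots,t_{r-1}\le s-\ell$, and $t_r$ has fewer than $2\ell$ possible values. Every gap satisfies
$$(s-t_{i-1})/d\le t_i-t_{i-1}\le2n.$$

By (4.4), for any fixed times with these properties,
$$\mathbb P\Big(\bigcap_{i=1}^rG(t_{i-1},t_i)\Big)\le\frac{(cd)^r}{s}\prod_{i=1}^{r-1}\frac1{s-t_i}.$$
Each of $t_1,\dots,t_{r-1}$ contributes a sum of at most $\sum_{j=\ell}^{s-1}1/j\le1+\ln(s/\ell)$. Summing also over $t_r$ and over $r\le d$ gives (4.5). ∎

Lemma 4.3 says that the regions $V_s$ are usually small, in terms of $c$. Lemma 4.1 depends only logarithmically on their size. Together they bound $c$ in terms of its own logarithm.

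LEMMA 4.4. *The numbers $c_n$ are bounded by a constant depending only on $d$.*

*Proof.* Fix $n$ and a starting set. Let $c=c_{2n}$ and $s\le n$.

If $\mu(V_s)\ge1/\ell$, then an admission occurs in $[s,s+\ell)$ with conditional probability at least $1-(1-1/\ell)^\ell\ge1/2$, because the region stays fixed until it does. So $\mathbb P(\mu(V_s)\ge1/\ell)$ is at most twice (4.5). For $1\le\lambda\le s$, take $\ell=\lceil s/\lambda\rceil\le2s/\lambda$ to obtain
$$\mathbb P\big(s\mu(V_s)\ge\lambda\big)\le8d(cd)^d\,\frac{(1+\ln\lambda)^{d-1}}{\lambda}.$$
This also holds trivially for $\lambda>s$. Integrating against $d\lambda/(2\sqrt\lambda)$ gives
$$\mathbb E\sqrt{s\mu(V_s)}\le K_d\,c^d, \tag{4.6}$$
where $K_d$ depends only on $d$.

Now let $m\le n$. On $G(0,m)$, there are at least $m^2/(2d^2)$ pairs $s\le j\le m$ with $z_m\in V_s\cap V_j\cap V_m$. The sample $z_m$ is independent of $V_1,\dots,V_m$. By Markov's inequality and Lemma 4.1, with the term $j=m$ bounded by one,
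$$m\,\mathbb P\big(G(0,m)\big)\le\frac{2d^2}{m}\sum_{s=1}^m\Big[1+(d+1)\,\mathbb E\log_2\big(1+2m\mu(V_s)\big)\Big].$$

Use $\log_2(1+y)\le2\log_2(1+\sqrt y)$, followed by Jensen's inequality for both the expectation and the average over $s$. Since $\frac1m\sum_{s\le m}\sqrt{2m/s}\le3$, inequality (4.6) yields
$$c_n\le2d^2+4d^2(d+1)\log_2\big(1+3K_d\,c_{2n}^d\big)\le\tfrac14c_{2n}+B_d,$$
for a constant $B_d$ depending only on $d$.

Iterating $j$ times and using $c_{2^jn}\le2^jn$ gives $c_n\le2^{-j}n+\frac43B_d$. Let $j\to\infty$. ∎

We can now state the main upper bound.

THEOREM 4.1. *There is a constant $C_d$ such that, for every separable $\mu$ on $\mathbb R^d$ and every $k\ge1$, CSFW satisfies*
$$\mathbb P(z_k\text{ is admitted})\le C_d\frac{(1+\ln k)^{d-1}}k,\qquad\mathbb E|S_k|\le C_d(1+\ln k)^d. \tag{4.7}$$
*Random constraint generation on $N\ge2$ points takes $O_d(\log^dN)$ rounds in expectation.*

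*Proof.* The first bound is Lemma 4.3 with $\ell=1$, combined with Lemma 4.4. The second follows by summation.

On a list of $N$ points there are at most $N$ admissions, each with expected waiting time at most $N$. So the last admission occurs after time $k$ with probability at most $N^2/k$, and
$$\mathbb E|S_\infty|\le\mathbb E|S_k|+N^3/k. \tag{4.8}$$
Take $k=N^3$. ∎

Misclassified points lie in the admission region. Hence (4.7) also bounds the expected test error of the last iterate by $O_d(\log^{d-1}k/k)$.

The only geometric inputs to the proof are Proposition 2.1 and the VC bound. Both have standard counterparts for a feasible linear program in $d$ variables over a box, with ties broken lexicographically. Bases have size at most $d$, and the constraints violated by a point form a homogeneous halfspace in the coefficient space $\mathbb R^{d+1}$. The bound $O_d(\log^dN)$ therefore holds for these linear programs as well.

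## 5 Worst-Case Datasets

We now construct distributions showing how sharp the bounds are. Each has finite support, depends on the horizon $k$, and uses the linear kernel without a separate bias.

**5.1 A Dataset for SFW** The first construction uses the classical zigzag of the Frank-Wolfe method [18] as a clock.

THEOREM 5.1. *For $d\ge2$ and $k\ge4d$, there is a distribution on $\mathbb R^d$ for which SFW has $\mathbb E|S_k|\ge\sqrt{dk}/2300$. Its points have norm at most $3/2$ and are separable with margin at least $1/2$.*

*Proof.* In the first two coordinates, let $a_\pm=(\pm1,1)$ and $a_0=(-2/5,6/5)$. Give each of them mass $1/4$.

*The reference run.* Run Frank-Wolfe on these three points from $\bar w_1=a_0$, and write $\bar w_t=(p_t,q_t)$. We claim that
$$q_t>1,\qquad0<(-1)^tp_t<1,\qquad\|\bar w_t\|^2=q_t+|p_t|.$$
This holds at $t=1$. If it holds at $t$, the unique best point is $a=(\sigma,1)$ with $\sigma=(-1)^{t+1}$. Its score $\langle\bar w_t,a\rangle=q_t-|p_t|$ is smaller than $\|\bar w_t\|^2\le8/5<\|a\|^2$. So the stepsize lies in $(0,1)$ and the norm strictly decreases. Moreover, $q_{t+1}>1$ and $\|\bar w_{t+1}\|^2=\langle\bar w_{t+1},a\rangle$. The last identity reads
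$$\sigma p_{t+1}-p_{t+1}^2=q_{t+1}(q_{t+1}-1)>0,$$
which completes the induction.

Put $\theta_t=|p_t|/q_t\in(0,1)$. The norm $\|\bar w_t\|=(1+\theta_t)/\sqrt{1+\theta_t^2}$ is increasing in $\theta_t$. Hence $\theta_t$ strictly decreases.

*The added points.* Let $D=\max(1,d-2)$, $J=\lfloor\frac12\sqrt{k/D}\rfloor$ and $n=JD$. Split the odd times $5,7,\dots,2nJ+3\le k$ into $J$ consecutive phases of $n$ times each. Choose $\vartheta_j\in(0,1)$ so that, at these times, $\theta_{t-1}>\vartheta_j$ before phase $j$ and $\theta_{t-1}<\vartheta_j$ from phase $j$ onward.

For a small $\epsilon>0$, put $\epsilon_j=\epsilon^{J+1-j}$. Batch $j$ consists of the points
$$z_{j,i}=a_-+\epsilon_j(1,-\vartheta_j,e_i),\qquad i=1,\dots,D,$$
each of mass $1/(4n)$. Here $e_i$ is a unit coordinate vector of $\mathbb R^{d-2}$, omitted when $d=2$.

*The perturbed run.* With probability $1/64$ the first three samples are $a_0,a_+,a_-$, and all three are admitted. Condition on this event and let $\epsilon\to0$.

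By induction on $t\le k$, the iterates and stepsizes converge to those of the reference run, uniformly over the remaining samples. Indeed, the selected point is $a_+$ at even times and lies within $O(\epsilon)$ of $a_-$ at odd times. In particular, no batch point is admitted at an even time.

An admitted point is selected immediately, and the stepsizes stay away from $0$ and $1$. So it keeps weight at least $\alpha$ in the iterate until time $k$, where $\alpha>0$ does not depend on $\epsilon$.

At a time $t$ of phase $j$, write $w_{t-1}=(p,q,r)$, where $r=O(\epsilon)$. Then
$$\langle w_{t-1},z_{l,i}-a_-\rangle=\epsilon_l(p-\vartheta_lq+r_i).$$
For small $\epsilon$ there are three cases.

- If $l>j$, this quantity is positive. So no batch is admitted before its phase.
- If $l=j$, it is negative and of order $\epsilon_j$.
- If $l<j$, it is $O(\epsilon\epsilon_j)$.

Thus batch $j$ beats all other stored points. Within the batch, $r_i\ge\alpha\epsilon_j$ if $z_{j,i}$ is stored, and $r_i\le\epsilon\epsilon_j$ otherwise. Hence every unstored point of batch $j$ lies in $V_t$.

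Each of the $n$ batch points is drawn during its phase with probability at least $1-e^{-1/4}>1/5$. Therefore $\mathbb E|S_k|\ge n/320$. Finally, $n\ge\frac14\sqrt{kD}$ and $D\ge d/3$. ∎

**5.2 Datasets from Trees** Both lower bounds for CSFW use triangular constraint systems, in the spirit of the Klee-Minty cube [19].

Take a rooted ordered tree with nodes $0,1,\dots,n$ numbered in depth-first preorder. Let $\pi(v)$ be the parent of $v$. Assign coordinates $\kappa(v)\in\{0,\dots,e\}$ with $\kappa(0)=0$ and $\kappa(v)>\kappa(\pi(v))$. With $x_0=\xi_0=1$, node $v\ge1$ imposes
$$x_{\kappa(v)}\ge\xi_v\Big(\frac{2x_{\kappa(\pi(v))}}{\xi_{\pi(v)}}-x_0\Big). \tag{5.9}$$

For positive $\xi_v$, any set $S$ of these constraints has a coordinatewise least nonnegative solution $x(S)$. It is computed one coordinate at a time, and it is nondecreasing in $S$. Define recursively
$$\xi_v=4\max_{0\le j\le e}x_j(\{1,\dots,v-1\})\ge4.$$
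We call $f=\max(S\cup\{0\})$ the *front* of $S$.

LEMMA 5.1. *Suppose that $S$ contains every non-root node on the path from the root to its front $f$.*

*(a) A node $v>f$ is violated by $x(S)$ if and only if its parent is on this path. The violation is then at least $3$.*

*(b) Let $v\notin S$ have its parent on this path. Suppose that the nodes of $S$ after $v$ use neither $\kappa(v)$ nor the coordinate of any internal node. Then $v$ is violated by at least $3$.*

*Proof.* Induction along the path gives $x_{\kappa(a)}(S)\ge\xi_a$ for every node $a$ on it. So if $\pi(v)$ is on the path, the right side of (5.9) is at least $\xi_v$. If also $v>f$, the left side is at most $\xi_v/4$. The same upper bound holds in (b), since deleting the nodes after $v$ leaves coordinate $\kappa(v)$ unchanged.

If $v>f$ and $\pi(v)$ is off the path, then preorder gives $\pi(v)>f$. Hence $x_{\kappa(\pi(v))}(S)\le\xi_{\pi(v)}/4$, and the right side of (5.9) is negative. ∎

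Adding a violated node preserves the hypothesis of the lemma. Nodes before the front may be added, but they do not move it. So the front moves exactly when the sample is a later node whose parent is on the current path.

**5.3 Fixed Dimension** We nest $d$ record processes. Milatz [12] obtained a lower bound of the same order for pivoting without memory.

THEOREM 5.2. *Fix $d\ge1$. For all large $N$, there is a separable list of at most $N$ points in $\mathbb R^d$ on which random constraint generation takes $\Omega_d(\log^dN)$ rounds in expectation. For all large $k$, there is a separable $\mu$ for which CSFW has $\mathbb E|S_k|=\Omega_d(\log^dk)$.*

*Proof.* Use the complete $L$-ary tree of depth $d$, with $\kappa$ equal to depth. Substitute $u_j=x_j+K^j$ for $1\le j\le d$. For large $K$, each constraint (5.9) has a positive right-hand constant, and rescales to $\langle u,z_v\rangle\ge1$. The constraints $x_j\ge0$ become the $d$ *base points* $e_j/K^j$.

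Once the base points are stored, the feasible set has a least element with positive coordinates. This element is also its shortest vector, so Lemma 5.1 describes CSFW.

List a node $2^{jL-i}$ times if it has depth $j$ and is the $i$th child of its parent. These multiplicities sum to some $M\le d4^{dL}$. List each base point $M$ times. With probability at least $(d+1)^{-d}$, the first $d$ samples are the $d$ base points, and they are all admitted.

Suppose that a node $a$ has just become the front, and let $v$ be a child of $a$. Let $R$ consist of the later siblings of $v$ and the later siblings of its ancestors. Until a node of $R\cup\{v\}$ is drawn, the front remains in the subtree of $a$ and before $v$. The multiplicities in $R$ are distinct powers of two, all smaller than that of $v$. So with probability at least $1/2$, node $v$ is drawn first and becomes the front.

Each leaf is therefore admitted with conditional probability at least $2^{-d}$, and
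$$\mathbb E|S_\infty|\ge\Big(\frac L{2(d+1)}\Big)^d.$$
Take the largest $L$ with $d(d+1)4^{dL}\le N$. The second claim follows from (4.8) with $N=\lfloor k^{1/3}\rfloor$. ∎

The point $x(S)$ also minimizes $\sum_jx_j$ over the solutions of (5.9) in a large box $[0,\rho]^d$. So the same lower bound holds for linear programs.

**5.4 High Dimension** With more coordinates, the tree can supply new misclassified points throughout the run.

THEOREM 5.3. *Let $h\ge1$ and $1\le D\le k$ be integers. There is a separable distribution in dimension at most $D+32h\,k^{1/(2h)}$ for which CSFW satisfies*
$$\mathbb E\operatorname{err}(w_t)\ge\frac{64^{-h}}{80}\sqrt{\frac Dk}\quad(1\le t\le k),\qquad\mathbb E|S_k|\ge\frac{64^{-h}}{80}\sqrt{Dk}. \tag{5.10}$$

*Proof.* Put $\beta=\lceil(k/D)^{1/(2h)}\rceil$, $b=16\beta$ and $\tau_j=5Db^h\beta^j$. Then $\tau_h\ge k$.

*The tree.* Let $T_0$ be a root with $D$ leaves. To form $T_j$, take $b$ copies of $T_{j-1}$, and attach the root of each copy after the first as the last child of the root of the preceding copy. Call these $b-1$ attached roots *links of level $j$*.

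We use $T_h$. An internal node has its depth as its coordinate, which is at most $h(b-1)$. The $i$th leaf of every copy of $T_0$ has coordinate $h(b-1)+i$.

*The points.* Write $u=(u_0,x_1,\dots,x_e)$ and $x_0=\eta u_0$ for a small $\eta>0$. The dimension is $e+1\le hb+D$, as required. The base point $\eta e_0$ imposes $x_0\ge1$. Define $z_v$ by
$$\langle u,z_v\rangle=x_0+\big(\text{left side of (5.9)}-\text{right side of (5.9)}\big).$$

Suppose that the base point and a set $S$ of nodes are stored. Then (2.1) minimizes $x_0^2/\eta^2+\Phi_S(x_0)$ over $x_0\ge1$, where $\Phi_S(x_0)$ is the least feasible value of $\sum_{j\ge1}x_j^2$. This function is convex, finite on $\mathbb R$ by triangularity, and independent of $\eta$. For small enough $\eta$, the minimizer is therefore $x_0=1$ for all of the finitely many $S$.

At $x_0=1$, replacing negative coordinates by zero preserves (5.9). So the other coordinates of the solution are $x(S)$. A node violated by at least $3$ has $\langle u,z_v\rangle\le-2$ and is misclassified.

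*The distribution.* Give every link of level $j$ mass $1/\tau_{j-1}$, and every leaf mass $1/(4\tau_0)$. The total is at most $2b^h/\tau_0+1/20<1/2$. The base point receives the remaining mass. Condition on its being the first sample, and call that time zero.

*The dynamics.* The front lies in one copy of each $T_j$. By Lemma 5.1, it can move only to a leaf of its copy of $T_0$, or to the next level-$j$ link in its copy of $T_j$ for some $j$.

Give a sample the label $j$ if it is that next link. If the copy has no next link, use its last link instead, in which case the sample has no effect. Give a sample the label "leaf $i$" if it is the $i$th leaf of the current copy of $T_0$. Other samples get a blank label. The labeled nodes are determined by the past and have fixed masses, so the labels are i.i.d.

Fix a time $0\le t<k$. Let $g_j$ be the last time up to $t$ with a link label at least $j$, or zero if there is none. In particular $g_{h+1}=0$. Let $E_j$ be the event that

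- $t-g_j\le\tau_{j-1}$, and
- label $j$ occurs fewer than $b$ times in $(g_{j+1},t]$.

Condition on the times and values of all link labels above $j$, and suppose that $t-g_{j+1}\le\tau_j$. Each time in $(g_{j+1},t]$ then has label $j$ independently, with probability between $1/\tau_{j-1}$ and $2/\tau_{j-1}$. The first requirement fails with probability at most $\exp(-1)$. The second fails with probability at most $2\beta/b=1/8$, by Markov's inequality. These sum to less than $1/2$, so $\mathbb P(E_h\cap\dots\cap E_1)\ge2^{-h}$.

On this intersection, the front at time $g_j$ is the root of a copy of $T_{j-1}$, by downward induction on $j$. Indeed, it is the root of a copy of $T_j$ at time $g_{j+1}$, and the later labels $j$ do not outnumber that copy's links. So at time $g_1$ the front is the root of a copy of $T_0$, none of whose leaves is stored.

Given all link labels, each of these leaves remains undrawn in $(g_1,t]$ with probability at least $1-\tau_0\cdot2/(4\tau_0)=1/2$. It is then misclassified, by Lemma 5.1(b). Including the initial conditioning, the expected error is at least
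$$\frac12\cdot2^{-h}\cdot\frac12\cdot\frac D{4\tau_0}=\frac1{80(2b)^h}\ge\frac{64^{-h}}{80}\sqrt{\frac Dk}.$$
Misclassified samples are admitted, so summing over time gives the bound on $\mathbb E|S_k|$. ∎

**5.5 Comparisons** Fix $\gamma>0$ and let $k^\gamma\le d\le k$, with $k$ large. Taking $h=\lceil1/\gamma\rceil$ and $D=\lfloor d/2\rfloor$ in Theorem 5.3 gives expected test error $\Omega_\gamma(\sqrt{d/k})$ in dimension $d$. The SVM trained on all of the same $k$ samples has expected error at most $d/(k+1)$.

Logarithmic dimension already gives almost the same exponent. Taking $D=1$ and $h=\lceil\frac\gamma6\log_2k\rceil$ gives error $\Omega(k^{-1/2-\gamma})$ in dimension $O_\gamma(\log k)$.

Table 1 collects the results. The notation $\tilde\Theta$ hides a factor $O(\sqrt{\log k})$.

Table 1: Worst-case expected counts after $k$ samples.

| Method | Quantity | Fixed $d\ge2$ | $k^\gamma\le d\le k/4$ |
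|---|---|---|---|
| SVM on all samples [2][3][4] | solution changes | $O(\log k)$ | $O(d\log k)$ |
| SFW | stored samples | $\tilde\Theta(\sqrt k)$ | $\tilde\Theta(\sqrt{dk})$ |
| CSFW | stored samples | $\Theta(\log^dk)$ | $\tilde\Theta(\sqrt{dk})$ |

An iteration of kernelized SFW uses $\Theta(|S_t|)$ kernel evaluations. A pass over $k\ge8d$ samples therefore costs $\tilde\Theta(\sqrt d\,k^{3/2})$ evaluations in the worst case, compared with the $O(k^2)$ that follows from $|S_t|\le t$.

## 6 Conclusions and Future Work

On separable data in fixed dimension, the record rule always keeps a vanishing fraction of the stream. The worst-case count is of square-root order with one Frank-Wolfe step per sample, and $\Theta(\log^dk)$ with full correction. In high dimension, even full correction can lose a polynomial factor in test error by forgetting the rejected samples.

Several questions remain. We have not closed the factor $\sqrt{\log k}$ in the square-root bounds or optimized $C_d$. The tree datasets have very small margins, and it would be useful to have bounds that are sharp jointly in margin and dimension. For the away-step variant of [1], Proposition 4.1 applies, but we have no matching lower bound.
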